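# Streaming Spectral Clustering in Random Order: Tight Memory Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Spectral clustering rescales each data point by its degree, which in a stream is unknown until the last point arrives. Yoo, Huang and Kasiviswanathan estimate the degree from the running centroid and report good results on shuffled data. We ask how much memory is needed to reach the true normalized Laplacian when the data are arbitrary and their order is random. For the cosine kernel on nonnegative vectors in dimension $m$, we show that estimating the $k$ smallest eigenvalues to within $\varepsilon$, in one pass and with failure probability $\delta$, takes $\tilde\Theta(m\sqrt{k/\delta}/\varepsilon^2)$ memory whenever this quantity is at most $m^2$. The same bound governs the span of the $k$ eigenvectors when the eigengap is $\varepsilon$. For fixed accuracy and confidence, the optimal summary therefore grows only as the square root of the number of clusters, and the whole spectrum costs $\tilde\Theta(m^{3/2})$.**

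## I. Introduction

Spectral clustering embeds a dataset using $k$ eigenvectors of its normalized Laplacian and then runs K-means on the result [12]. In a stream, the normalization is an obstacle. The degree of a point depends on all later points, so the point must be compressed before its weight is known.

Yoo, Huang and Kasiviswanathan [16] fix each degree on arrival, using the current centroid, and feed the rescaled points to a Frequent Directions sketch [10]. They argue that the centroid soon stabilizes. Their main experiments use randomly shuffled streams of $m$-dimensional points and a sketch of size $m\times\sqrt m$. Their theorem, however, compares the sketch with the stream of already rescaled points. It does not control the distance to the true Laplacian.

This leaves a natural question: *how much does a shuffled prefix reveal about the final degrees, and how much memory does the remaining uncertainty cost?* Without shuffling, the cost is quadratic. Zhang [17] recently showed that even the trace of the normalized cosine affinity matrix requires $\Omega(m^2)$ bits in arbitrary order.

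We answer the question up to logarithmic factors.

(a) One pass and $\tilde O(m\sqrt{k/\delta}/\varepsilon^2)$ words give the $k$ smallest eigenvalues of the true Laplacian to within $\varepsilon$, with probability $1-\delta$. They also give the corresponding eigenspace, with squared sine error at most $\varepsilon$ divided by the eigengap (Theorem 3.6). No cluster structure is assumed.

(b) For $2\le k\le m/2$ and $\varepsilon,\delta$ below absolute constants, every one-pass algorithm needs $\Omega(\min\{m^2,\,m\sqrt{k/\delta}/\varepsilon^2\})$ bits, even to estimate the $k$th eigenvalue alone (Theorem 5.4).

For fixed $\varepsilon,\delta$ and large $k$, our summary is smaller than the $mk$ numbers in the eigenvectors that it determines. The worst case over $k$ is $m^{3/2}$, which happens to be the budget chosen empirically in [16].

The square root arises as follows. After a fraction $\tau$ of the stream, a feature of total mass $1/\tau$ may still be unseen, so one expects degrees to be uncertain by a factor $1/\tau$. But a point can meet much unseen mass only if its $\ell_1$ norm is large, and this forces the predictable part of its degree to be large too. For all but $\tilde O(m)$ points, the uncertainty is only $O(\tau^{-1/2})$. The leading $k$ eigenvectors may depend on $k$ individual points, and with probability about $\delta$ one of these arrives by time $\tau=\delta/k$.

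## II. Background

We write $[n]=\{1,\dots,n\}$ and $e_a$ for a standard basis vector. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\preceq$ is the semidefinite order. Eigenvalues are listed in non-increasing order. For subspaces of equal dimension, $\Theta(\cdot,\cdot)$ is the largest principal angle. We use the matrix Bernstein inequality.

**Theorem 2.1 (Tropp [15]):** Let $X_i$ be independent, mean-zero $m_1\times m_2$ random matrices with $\|X_i\|\le\rho$. Suppose that $\sum_i\mathbb E X_iX_i^\top$ and $\sum_i\mathbb E X_i^\top X_i$ have norm at most $v$. Then
$$\Pr\Big[\big\|\textstyle\sum_iX_i\big\|\ge x\Big]\le(m_1+m_2)\exp\Big(-\frac{x^2/2}{v+\rho x/3}\Big).$$

### A. Spectral Clustering with the Cosine Kernel

The data are unit vectors $y_1,\dots,y_n\in\mathbb R^m$ with nonnegative entries $y_{ta}$. Define
$$s=\sum_ty_t,\qquad d_t=\langle y_t,s\rangle\ge1,\qquad z_t=\frac{y_t}{\sqrt{d_t}},\qquad M=\sum_tz_tz_t^\top .$$
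With $Z=[z_1,\dots,z_n]$, the normalized Laplacian is $L_{sym}=I-Z^\top Z$. The matrix $Z^\top Z$ is similar to a stochastic matrix and has the same nonzero eigenvalues as $M=ZZ^\top$. So the eigenvalues of $M$ satisfy $1=\lambda_1\ge\dots\ge\lambda_m\ge0$, and the smallest eigenvalues of $L_{sym}$ are the numbers $1-\lambda_i$. Note also that $Ms=s$.

Let $U$ contain the top $k$ eigenvectors of $M$, and let $\Lambda$ contain their eigenvalues. We also write $U$ for their span. The embedding of [12] sends $y_t$ to the unit vector along $\Lambda^{-1/2}U^\top y_t$. Our targets are therefore $\Lambda$ and $U$.

### B. Random-Order Streams

An arbitrary dataset is presented once, in uniformly random order, and $y_t$ denotes the $t$th arrival. As in [16], $n$ is known. Probabilities refer to both the order and the algorithm's coins. Memory means the state kept between arrivals and at the end of the pass. We do not charge for extracting eigenvectors from that state.

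We assume that all nonzero entries exceed $2^{-J}$, and put
$$L=\lceil C\ln(mnJ/(\varepsilon\delta))\rceil$$
for a sufficiently large absolute constant $C$. The notation $\tilde O$ hides powers of $J$ and $L$. A word holds one scalar. Stored scalars are nonnegative and are combined by sums, products and quotients, so $O(L)$-bit floating-point words suffice.

## III. Random-Order Spectral Embedding Algorithm

The algorithm brackets each degree using the prefix seen so far. It then samples enough of the point to cope with any value in the bracket. The exact sum $s$ is used only after the pass.

### A. Degree Approximation

**Feature Sums.** Let $\tau_t=t/n$. For $0\le j<J$, *cell* $(a,j)$ consists of the entries of feature $a$ that lie in $(2^{-j-1},2^{-j}]$. Let $c_t(a,j)$ count these entries among the first $t$ points. The cell is *ripe* at time $t$ if $c_t(a,j)\ge L$. Define
$$\underline s_{ta}=\frac1{4\tau_t}\sum_{j:\,(a,j)\text{ ripe}}2^{-j}c_t(a,j),\qquad \bar s_{ta}=8\underline s_{ta}+\frac{4L}{\tau_t}.$$
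With $s^{(t)}=\sum_{i\le t}y_i$, define
$$\underline d_t=\max\{\langle y_t,s^{(t)}\rangle,\langle y_t,\underline s_t\rangle\},\qquad \bar d_t=\langle y_t,\bar s_t\rangle .$$

**Lemma 3.1:** With probability at least $1-2mnJe^{-L/6}$, for all $t$ and $a$,
$$\underline s_{ta}\le s_a\le\bar s_{ta},\qquad\text{and hence}\qquad\underline d_t\le d_t\le\bar d_t.\tag{1}$$

*Proof:* Fix a cell and a time. The count $c_t$ is hypergeometric with mean $\mu=\tau_tc_n$, so Chernoff bounds apply [4]. They give
$$\Pr[\mu>2\max\{c_t,L\}]\le e^{-L/4},\qquad \Pr[c_t\ge\max\{2\mu,L\}]\le e^{-L/6}.$$
Exclude these events for all cells and times. Then ripe cells have $c_t/(2\tau_t)\le c_n\le2c_t/\tau_t$, and the others have $c_n\le2L/\tau_t$. Substitute these bounds into
$$\tfrac12\sum_j2^{-j}c_n(a,j)\le s_a\le\sum_j2^{-j}c_n(a,j).\qquad\blacksquare$$

**Width of the Bracket.** For $y_{ta}>0$, let $c_{ta}$ be the count at time $t$ of the cell containing this entry. Call the entry ripe if $c_{ta}\ge L$, and let $y'_t$ consist of the ripe entries of $y_t$. The whole stream has fewer than $mJL$ unripe entries. Define the *novelty* of $y_t$ as
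$$\nu_t=\sum_{a:\,y_{ta}>0}\frac1{c_{ta}}.$$
Each cell contributes a harmonic sum to the total novelty, so
$$\sum_t\nu_t\le mJ(1+\ln n)\le mJL.\tag{2}$$
The next lemma is the source of the square root.

**Lemma 3.2:** For every order and every $t$,
$$\sum_{a:\,y'_{ta}>0}\frac{y_{ta}}{\underline s_{ta}}\le4\tau_t\nu_t,\qquad\quad\frac{\langle y'_t,\bar s_t\rangle}{\underline d_t}\le8+\frac{12L\nu_t}{\sqrt{\tau_t}}.$$

*Proof:* A ripe entry satisfies
$$\underline s_{ta}\ge c_{ta}y_{ta}/(4\tau_t),\tag{3}$$
which gives the first claim. Every nonzero entry satisfies $s^{(t)}_a\ge c_{ta}y_{ta}/2$. Two applications of Cauchy–Schwarz now give
$$1\le\|y_t\|_1^2\le\langle y_t,s^{(t)}\rangle\sum_{a:\,y_{ta}>0}\frac{y_{ta}}{s_a^{(t)}}\le2\nu_t\underline d_t,$$
$$\|y'_t\|_1^2\le\langle y'_t,\underline s_t\rangle\sum_{a:\,y'_{ta}>0}\frac{y_{ta}}{\underline s_{ta}}\le4\tau_t\nu_t\underline d_t .$$
Multiplying them yields $\|y'_t\|_1\le\sqrt{8\tau_t}\,\nu_t\underline d_t$. The second claim follows because $\langle y'_t,\bar s_t\rangle\le8\underline d_t+(4L/\tau_t)\|y'_t\|_1$. ∎

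Call $y_t$ *novel* if $\nu_t>1/L$, and *familiar* otherwise. All nonzero entries of a familiar point are ripe, and
$$\bar d_t/\underline d_t\le\min\{20/\sqrt{\tau_t},\ 8+16\sqrt m\}.\tag{4}$$
The first bound is Lemma 3.2. For the second, (3) gives $\underline d_t\ge L/(4\tau_t)$, while $\|y_t\|_1\le\sqrt m$.

### B. Sketch Construction

Let $\varepsilon\le1/4$ and $\tau_0\in(0,1]$ be parameters, and put
$$\gamma_t=\varepsilon\max\{1,\sqrt{\tau_0/\tau_t}\},\qquad K_t=\frac L{\varepsilon\gamma_t},\qquad K=\lceil L/\varepsilon^2\rceil .$$

There are few novel points, so we sparsify each one separately, to accuracy $\gamma_t$. Very early points get lower accuracy. We shrink their contributions so that they cannot create spurious large eigenvalues.

Familiar points may be numerous. From them we sample pairs of features. The second feature of a pair must have a distribution that depends on $s$, so we store a list of proposals and finish by rejection sampling.

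---
**Algorithm 1: ShuffleSketch**

**for** $t=1,\dots,n$:

1. Update $s^{(t)}$ and the cell counts.
2. **If** $y_t$ is novel and $\gamma_t<1/2$, keep its nonzero entries independently. Use probability $p_{ta}=1$ for an unripe entry, and otherwise
$$p_{ta}=\min\{1,\ K_ty_{ta}(1/\underline s_{ta}+\bar s_{ta}/\underline d_t)\}.$$
Store $\gamma_t$ and the sparse vector $\hat y_t$ whose kept entries are $y_{ta}/p_{ta}$.
3. **If** $y_t$ is familiar, run $K$ independent trials for each $a$ in its support, each succeeding with probability $y_{ta}/\underline s_{ta}$. For each success, store a *record* containing:
   - the feature $a$ and the number $\underline s_{ta}$;
   - $\lceil L\bar d_t/\underline d_t\rceil$ independent proposals $(b,\bar s_{tb})$, where $b$ has probability $y_{tb}\bar s_{tb}/\bar d_t$.

---
**Algorithm 2: Decode**

1. Sum over the stored novel points to form
$$\hat M_{nov}=\sum_t(1-2\gamma_t)\frac{\hat y_t\hat y_t^\top}{\langle\hat y_t,s\rangle}.$$
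2. Set $\hat M_{fam}=0$. In each record, accept each proposal with probability $\min\{1,s_b/\bar s_{tb}\}$. For the first accepted $b$, if there is one, add to $\hat M_{fam}$ the matrix
$$\frac1K\cdot\frac{\underline s_{ta}s_b}{s_a^2+s_b^2}\,(e_ae_b^\top+e_be_a^\top).\tag{5}$$
3. Return $\hat M=\hat M_{nov}+\hat M_{fam}$, keeping the first term in factored form.

---

The trial probabilities in Algorithm 1 are at most $4/L\le1$, by (3).

### C. Space Complexity

**Lemma 3.3:** For every order, Algorithm 1 uses $O(mJL^3/(\varepsilon^2\sqrt{\tau_0}))$ words with probability at least $1-e^{-L}$.

*Proof:* The counters and unripe entries take $O(mJL)$ words. By (2), there are at most $mJL^2$ novel points.

A novel point has $L\nu_t>1$. By Lemma 3.2, the expected number of its ripe entries that are kept is at most
$$K_t\Big(4\tau_t\nu_t+8+\frac{12L\nu_t}{\sqrt{\tau_t}}\Big)\le\frac{24K_tL\nu_t}{\sqrt{\tau_t}}\le\frac{24L^2\nu_t}{\varepsilon^2\sqrt{\tau_0}}.$$
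A familiar point creates at most $4K\tau_t\nu_t$ records in expectation. By (4), each has size $O(L/\sqrt{\tau_t})$.

Summing with (2) bounds the expected memory. The random part is a sum of independent terms, each $O(L\sqrt m)$ by (4). A Chernoff bound completes the proof. ∎

We make this a worst-case bound by declaring failure if it is exceeded.

### D. Theoretical Analysis

In the next two propositions, fix an order satisfying (1). Split $M=M_{nov}+M_{fam}$ according to the two kinds of points. Features with $s_a=0$ play no role and are omitted.

**Proposition 3.4:** With probability at least $1-(m+3n)e^{-L/3}$,
$$M_{nov}-4\sum_{t\text{ novel}}\min\{\gamma_t,1\}z_tz_t^\top-\varepsilon I\ \preceq\ \hat M_{nov}\ \preceq\ M_{nov}+\varepsilon I .$$

*Proof:* Consider the stored points. Whenever $p_{ta}<1$, (1) gives
$$p_{ta}\ge K_ty_{ta}\max\{1/s_a,\ s_a/d_t\}\ge K_ty_{ta}/\sqrt{d_t}.\tag{6}$$
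Thus $\hat d_t=\langle\hat y_t,s\rangle$ has mean $d_t$, and each of its random summands lies in $[0,d_t/K_t]$. Since $\gamma_t^2K_t\ge L$, we have $|\hat d_t-d_t|\le\gamma_td_t$ except with probability $2e^{-L/3}$.

Let $E$ be the matrix with columns $E_t=(\hat y_t-y_t)/\sqrt{\gamma_td_t}$. Its entries are independent and centered. By (6), entry $(a,t)$ has absolute value at most $\varepsilon/L$ and variance at most
$$\frac\varepsilon L\min\Big\{\frac{y_{ta}}{s_a},\ \frac{y_{ta}s_a}{d_t}\Big\}.$$
So the variances in any row or column sum to at most $\varepsilon/L$. Theorem 2.1 gives $\|E\|^2\le\varepsilon$ except with probability $(m+n)e^{-L/3}$.

Assume that all these bounds hold. Point $t$ contributes $\phi_t(z_t+\sqrt{\gamma_t}E_t)(z_t+\sqrt{\gamma_t}E_t)^\top$, where
$$\phi_t=(1-2\gamma_t)d_t/\hat d_t\in[\max\{0,1-3\gamma_t\},\ 1-\gamma_t].$$
For real $A,B$ and $\gamma>0$,
$$(1-\gamma)A^2-B^2\le(A+\sqrt\gamma B)^2\le(1+\gamma)(A^2+B^2).$$
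Hence the contribution lies between $(1-4\gamma_t)z_tz_t^\top-E_tE_t^\top$ and $z_tz_t^\top+E_tE_t^\top$. A discarded novel point contributes zero and has $1-4\min\{\gamma_t,1\}<0$. Summing over $t$ proves the claim. ∎

**Proposition 3.5:** With probability at least $1-mnKe^{-L}-2me^{-L/10}$, we have $\|\hat M_{fam}-M_{fam}\|\le\varepsilon$.

*Proof:* A proposal from point $t$ is accepted with probability $d_t/\bar d_t\ge\underline d_t/\bar d_t$. So a record has no accepted proposal with probability at most $e^{-L}$. At a cost of $mnKe^{-L}$ in probability, we may suppose that the lists are infinite. The first accepted feature then equals $b$ with probability exactly $y_{tb}s_b/d_t$.

Each trial now contributes an independent matrix $X$, equal to zero or to (5), with $\|X\|\le1/K$. Summing over the trials of point $t$,
$$\sum\mathbb EX=\sum_{a,b}\frac{y_{ta}y_{tb}}{d_t}\cdot\frac{s_b^2}{s_a^2+s_b^2}(e_ae_b^\top+e_be_a^\top)=z_tz_t^\top .$$
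Next, $(e_ae_b^\top+e_be_a^\top)^2\preceq2(e_ae_a^\top+e_be_b^\top)$. Summing over all trials and using $\underline s_{ta}\le s_a$,
$$\sum\mathbb EX^2\preceq\frac2K\sum_{a,b}M_{ab}\frac{s_as_b^3}{(s_a^2+s_b^2)^2}(e_ae_a^\top+e_be_b^\top)\preceq\frac4KI.$$
The last step holds because the fraction is at most $\min\{s_b/s_a,s_a/s_b\}$ and $Ms=s$. Apply Theorem 2.1 to the matrices $X-\mathbb EX$, with $\rho=2/K$ and $v=4/K$. ∎

**Combining the Estimates.** For $t>\tau_0n$ we have $\gamma_t=\varepsilon$, and $M\preceq I$. So, by the choice of $L$, with probability at least $1-\delta/2$ the memory bound holds and
$$M-F-6\varepsilon I\preceq\hat M\preceq M+2\varepsilon I,\qquad F=4\sum_{t\le\tau_0n}\min\{\gamma_t,1\}z_tz_t^\top .\tag{7}$$
The loss $F$ can have large norm. Because it appears on only one side of (7), it needs to be small only on $U$.

**Theorem 3.6:** Let $k\in[m]$ and $\varepsilon,\delta\in(0,1)$. There is a one-pass random-order algorithm that uses
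$$O\Big(\frac m{\varepsilon^2}\sqrt{\frac k\delta}\;JL^3\Big)$$
words and returns a symmetric matrix $\hat M$. With probability at least $1-\delta$:

1. $|\lambda_i(\hat M)-\lambda_i|\le\varepsilon$ for all $i\le k$.
2. If $k<m$ and $\lambda_k>\lambda_{k+1}$, the span $\hat U$ of the top $k$ eigenvectors of $\hat M$ satisfies $\sin^2\Theta(U,\hat U)\le\varepsilon/(\lambda_k-\lambda_{k+1})$.
3. If $k=m$, then $\|\hat M-M\|\le\varepsilon$.

*Proof:* It suffices to prove the claims with error $9\varepsilon$ and then rescale. Take $\tau_0=\delta/(16k)$. The order is uniform, so $\mathbb Ez_tz_t^\top=M/n$. Therefore
$$\mathbb E\operatorname{tr}(U^\top FU)\le\frac{4k}n\sum_{t\le\tau_0n}\varepsilon\sqrt{\frac{\tau_0n}t}\le8k\varepsilon\tau_0=\frac{\varepsilon\delta}2 .$$
By Markov's inequality and (7), with probability at least $1-\delta$,
$$U^\top\hat MU\succeq U^\top MU-7\varepsilon I,\qquad\hat M\preceq M+2\varepsilon I.\tag{8}$$
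Claim 3 is immediate, and Claim 1 follows from the Courant–Fischer theorem.

For Claim 2, suppose that $\Theta=\Theta(U,\hat U)>0$, and take principal unit vectors $u\in U$ and $x\in\hat U$ for this angle. Then
$$x=u\cos\Theta+w\sin\Theta,\qquad u=x\cos\Theta+w'\sin\Theta$$
for unit vectors $w\perp U$ and $w'\perp\hat U$. Since $\hat U$ is a top eigenspace of $\hat M$, the second identity gives $u^\top\hat Mu\le x^\top\hat Mx$. By (8),
$$u^\top Mu-7\varepsilon\le\cos^2\Theta\;u^\top Mu+\sin^2\Theta\;w^\top Mw+2\varepsilon .$$
Hence $(\lambda_k-\lambda_{k+1})\sin^2\Theta\le9\varepsilon$. ∎

The factor $\sqrt{k/\delta}$ disappears if no point has very small degree.

**Corollary 3.7:** Suppose that all degrees are at least $L/\varepsilon$. With $\tau_0=1$, the algorithm uses $\tilde O(m/\varepsilon^2)$ words and gives $\|\hat M-M\|\le58\varepsilon$ with probability at least $1-\delta$.

*Proof:* We use the matrix Chernoff bound for sampling without replacement [14]. For positive semidefinite $m\times m$ summands of norm at most $\rho$, whose expected sum has norm $\mu$, the sum has norm at least $x\ge\mu$ with probability at most $m(e\mu/x)^{x/\rho}$.

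With $\rho=\varepsilon/L$, this gives $\|\sum_{i\le t}z_iz_i^\top\|\le6\tau_t+\varepsilon$ for all $t$, except with probability $mn2^{-L}$. The weights $\min\{\gamma_t,1\}$ are non-increasing and have average at most $2\varepsilon$. Summation by parts gives $\|F\|\le4(12\varepsilon+\varepsilon)$. Now apply (7). ∎

## IV. Discussions

We compare these results with the nearest earlier work and identify the ideas that we borrow.

**Streaming Similarity Graphs.** Liu and Zhang [11] prove linear one-pass lower bounds for degree statistics of general similarity graphs. The closest result is that of Zhang [17] for nonnegative cosine similarities. It estimates $\operatorname{tr}M=\sum_t1/d_t$ in arbitrary order with $O(m^2/\varepsilon^2+m\log n)$ words, by retaining whole points with probability inversely proportional to their current degrees.

The accompanying $\Omega(m^2)$ bound hides bits in small perturbations of basis vectors and tests them with later points. Our probes in Section V use the same device. That proof needs the tests to arrive last. In random order, we must also hide the tests and the identity of the important points.

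In arbitrary order, estimating $\lambda_2$ to small constant error needs $\Omega(m^2/\log m)$ bits: take the median of $O(\log m)$ copies and apply Theorem 5.4 with $\delta=m^{-2}$. For constant $k$ and $\delta$, shuffling therefore saves a factor of nearly $m$.

**Streaming PCA and Coresets.** Frequent Directions [10] and the random-order eigenvector algorithm of Kacham and Woodruff [9] assume that the weight of a row is known on arrival. The latter stores heavy rows separately, much as we separate novel points. In our setting, heaviness itself depends on the future. Kernel coresets [6], [8] can accelerate spectral clustering, but the kernel and weights in that reduction are defined by the degrees.

**Graph Sparsification.** Sampling edges by the inverse degrees of their endpoints goes back to Spielman and Teng [13]. Cohen *et al.* [2] sample matrix entries by row and column sums, and Jin *et al.* [7] build additive sparsifiers from random-walk steps. Propositions 3.4 and 3.5 adapt these ideas.

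If a first pass supplied $s$, the sampler of Proposition 3.5 could handle all points with $\underline s_t=\bar s_t=s$ in $\tilde O(m/\varepsilon^2)$ words. Thus the extra factor $\sqrt{k/\delta}$ is entirely the price of unknown degrees.

**Lower Bound Techniques.** Cutting a randomly ordered input into parts follows Chakrabarti, Cormode and McGregor [1]. Obtaining $\varepsilon^{-2}$ from the sign of a nearly balanced sum follows the Gap-Hamming approach of Indyk and Woodruff [5]. The argument below does not invoke their theorems.

## V. Lower Bound Analysis

We construct a random dataset in which $\lambda_k$ depends on each of a few nearly isolated points. With probability somewhat larger than $\delta$, one of them arrives early. It is then indistinguishable from $\Omega(m)$ decoys, so the algorithm must retain much information about all of them.

### A. Setup

Let $2\le k\le m/2$ and $\eta=1/100$. Choose integers $r\ge\max\{r_0,\sqrt k\}$ and $h\ge1$ with $R=rh\le m/8$, where $r_0$ is a sufficiently large absolute constant. Put
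$$q=r^2,\qquad N=R\lfloor m/(8R)\rfloor\in[m/16,m/8],\qquad\beta=\frac1{Rr},$$
$$p=\frac{\eta^2(k-1)}N,\qquad\tau=\frac{\eta^2}q,\qquad\Delta=\frac\eta{20\sqrt h}.$$

**Features.** There are $N$ *slots*, divided into groups of $R$. Each slot $j$ has its own feature $j$. Each group $g$ has $2R$ features $(g,u,v,\pm1)$, for $u\in[h]$ and $v\in[r]$. There are also a hub feature $0$, a reference feature $*$, and $k-1$ padding features. The total is $3N+k+1\le m$.

**Points.** A *blank* is $e_0$. A *link* to feature $f$ is $(e_0+e_f)/\sqrt2$. For slot $j$ in group $g$, the *probe* with *tail* $x\in\{\pm1\}^{h\times r}$ is the unit vector
$$\sqrt{1-R\beta^2}\;e_j+\beta\sum_{u,v}e_{(g,u,v,x_{uv})}.$$

**Dataset.** We fill a fixed collection of positions as follows. All random choices are independent.

1) *Query.* For each *block* $(g,u)$, choose $v_{gu}\in[r]$ and $\sigma_{gu}\in\{\pm1\}$ uniformly. Insert $q$ links to $(g,u,v_{gu},\sigma_{gu})$. The *score* of a tail $x$ in group $g$ is $S(x)=\sum_u\sigma_{gu}x_{u,v_{gu}}$.

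2) *Slots.* Each slot has $7q$ positions and is *marked* with probability $p$.
   - An unmarked slot holds $q$ probes with independent uniform tails, and $6q$ links to its own feature.
   - A marked slot holds one probe with a uniform tail $x$, and blanks elsewhere. It is *ambiguous* if $|S(x)|<\eta\sqrt h$, in which case its probe is also replaced by a blank. It is *light* if $S(x)\le-\eta\sqrt h$.

3) *Padding.* Let $\chi$ count the light slots, and choose $\zeta\in\{0,1\}$ uniformly. Of $k-1$ positions, the first $\max\{0,k-2+\zeta-\chi\}$ hold basis vectors of distinct padding features. The rest hold blanks.

4) *Fixed points.* Insert $m^5$ blanks, the point $e_*$, and an *anchor*
$$(d^*-1)e_*+\sqrt{1-(d^*-1)^2}\,e_0,$$
where the number $d^*$ is defined next.

The *background* of a marked slot is the total affinity between the probe drawn for it and the probes present in other slots. Condition on the query and on this slot's mark and tail. The other $R-1$ slots of its group then contribute independent amounts in $[0,qR\beta^2]=[0,1/R]$.

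Probes from different slots of one group, with tails $x$ and $x'$, have affinity $\beta^2(R+\langle x,x'\rangle)/2$. The map $x'\mapsto-x'$ preserves both the distribution of $x'$ and ambiguity. So the conditional mean of the background is a number $\omega\in[0,1/2]$ that depends only on the parameters. Set
$$d^*=1+\omega+1/\sqrt8,\qquad\theta=1/d^*\in[0.53,0.74].$$

Call the dataset *regular* if every marked slot has background within $\eta/(10\sqrt h)$ of $\omega$. By Hoeffding's inequality [4] and a union bound,
$$\Pr[\text{not regular}]\le2Np\,e^{-\eta^2r/50}.\tag{9}$$

### B. Spectrum of the Dataset

**Lemma 5.1:** Suppose that the dataset is regular, at most $k-1$ slots are marked, and $k-2+\zeta-\chi\ge0$. Then $\lambda_k-\lambda_{k+1}\ge\Delta/2$. Moreover, a fixed rule recovers $\zeta$ from an estimate of $\lambda_k$ with error at most $\Delta/3$. The same holds given a $k$-dimensional subspace $\hat U$ with $\sin\Theta(U,\hat U)\le1/3$.

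*Proof:* Since $q\beta=1/h$, the query links contribute $(h+S)/(\sqrt8h)$ to the degree of a probe with score $S$. So a probe present in a marked slot $j$ has degree $d_j$ satisfying
$$\Big|d_j-d^*-\frac S{\sqrt8\,h}\Big|\le\frac\eta{10\sqrt h}.$$
In particular, $d_j\le2.3$ and $|d_j-d^*|\ge\eta/(4\sqrt h)$. It follows that $1/d_j\ge\theta+\Delta$ if the slot is light, and $1/d_j\le\theta-\Delta$ otherwise.

Let $M'$ be the contribution of the unmarked probes to $M$. Such a probe has total affinity at most $q+1$ to unmarked probes. Its slot's links give it degree at least $4.2q$. The row-sum bound for the corresponding block of the random-walk matrix gives $\|M'\|\le(q+1)/(4.2q)\le1/4$.

Now consider the orthogonal direct sum
$$M_0=e_0e_0^\top+\sum_{\text{padding }f\text{ used}}e_fe_f^\top+\theta e_*e_*^\top+\sum_{\substack{j\text{ marked,}\\\text{not ambiguous}}}\frac{e_je_j^\top}{d_j}+M'.$$
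It differs from $M$ in two ways.

- Blanks, links and the anchor have degree at least $m^5/2$. There are only $O(m^3)$ points besides the fixed blanks. So blanks, links and the anchor together contribute $e_0e_0^\top$, up to an error of norm $O(m^{-2})$.
- Each marked probe is within squared distance $2R\beta^2=2/(Rq)$ of its $e_j$, and there are at most $k\le q$ such probes. Replacing them by the $e_j$, with degrees held fixed, changes their columns of $Z$ by at most $\sqrt{2/R}$ in Frobenius norm. This changes $M$ by at most $2\sqrt{2/R}+2/R$.

Thus $\|M-M_0\|\le6/\sqrt R\le\Delta/100$, since $r_0$ is large.

The matrix $M_0$ has the simple eigenvalue $\theta$, with eigenvector $e_*$. Exactly $k-1+\zeta$ of its eigenvalues are at least $\theta+\Delta$. All remaining ones are at most $\theta-\Delta$. So $M_0$ has a gap of at least $\Delta$ at index $k$ for either value of $\zeta$. Weyl's inequality gives the claimed gap for $M$. It also shows that comparing the estimate of $\lambda_k$ with $\theta+\Delta/2$ determines $\zeta$.

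Finally, $e_*$ lies in the top $k$-dimensional eigenspace of $M_0$ if $\zeta=0$, and is orthogonal to it if $\zeta=1$. By the Davis–Kahan theorem [3], the projections onto this space and onto $U$ differ in norm by at most $1/99$. Hence the projection of $e_*$ onto $\hat U$ has length above $1/2$ exactly when $\zeta=0$. ∎

### C. An Early Marked Probe

Fix a one-pass algorithm with $B$ bits of memory. Suppose that, with failure probability at most $\delta$, it performs one of two tasks:

- estimating $\lambda_k$ to within $\varepsilon$ on every input;
- finding $\hat U$ with $\sin\Theta(U,\hat U)\le1/3$ on every input with $\lambda_k-\lambda_{k+1}\ge\varepsilon$.

Assume also that
$$\varepsilon\le\Delta/3,\qquad\delta\le\eta^6k/(16q).\tag{10}$$

Give all positions independent uniform arrival times in $[0,1]$. This shuffles the dataset uniformly. A position is *early* if its time is at most $\tau$. A slot is *lone* if it has exactly one early position and, before ambiguous probes are replaced, that position holds a probe.

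Let $\mathcal G$ be the event that exactly one marked slot $j^*$ has an early probe position, that this slot is lone, and that no padding position is early. This event depends only on marks and times, and
$$\Pr[\mathcal G]=Np\tau(1-p\tau)^{N-1}(1-\tau)^{7q+k-2}\ge\frac{Np\tau}2\ge\frac{\eta^4k}{4q}.\tag{11}$$

Given $\mathcal G$, the slot $j^*$ is uniform. Given also $j^*$, the other slots have independent, identically distributed marks and times. Each is marked with probability at most $p$. Each is lone with probability at least
$$(1-p)q\tau(1-\tau)^{7q-1}\ge\eta^2/2.$$
So the number $N'$ of lone slots is one plus a binomial variable, and
$$\mathbb E[1/N'\mid\mathcal G]\le2/(\eta^2N).\tag{12}$$

On $\mathcal G$, define a *simulated stream* by making two changes. The probe of $j^*$ is never replaced by a blank. The number of padding vectors is $\max\{0,k-2-\chi'\}$, where $\chi'$ counts the light slots other than $j^*$. This stream does not depend on $\zeta$, and its late part does not depend on any early tail.

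Run the algorithm on the simulated stream and apply the rule of Lemma 5.1. Set $\xi=-1$ if the rule returns $1$, and $\xi=+1$ otherwise. From now on, $S$ is the score of the probe of $j^*$. Given $\mathcal G$, it is a sum of $h$ independent uniform signs.

**Proposition 5.2:** $\mathbb E[\xi S\mid\mathcal G]\ge\sqrt h/2$.

*Proof:* Let $\mathcal F$ be the event that $|S|\ge\eta\sqrt h$ and $\xi\ne\operatorname{sign}S$. Suppose that $\mathcal G$ and $\mathcal F$ occur and that at most $k-1$ slots are marked.

With conditional probability $1/2$, the independent bit $\zeta$ equals the indicator that $j^*$ is light. In that case the true and simulated streams coincide, and
$$k-2+\zeta-\chi=k-2-\chi'\ge0.$$
By Lemma 5.1, either the dataset is not regular or the algorithm has failed on the true stream.

By Markov's inequality, the probability given $\mathcal G$ that at least $k-1$ other slots are marked is at most $Np/(k-1)=\eta^2$. Using (9)–(11) and the choice of $r_0$,
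$$\Pr[\mathcal F\mid\mathcal G]\le\eta^2+\frac{2\delta+4Np\,e^{-\eta^2r/50}}{\Pr[\mathcal G]}\le\frac{3\eta^2}2+\frac{8r^2}{\eta^2}e^{-\eta^2r/50}\le2\eta^2.$$

Take expectations given $\mathcal G$. Since $\mathbb ES^2=h$ and $\mathbb ES^4\le3h^2$, Hölder's inequality gives $\mathbb E|S|\ge\sqrt{h/3}$. By Cauchy–Schwarz,
$$\mathbb E[\xi S]\ge\mathbb E|S|-2\eta\sqrt h-2\,\mathbb E[|S|\mathbf 1_{\mathcal F}]\ge\big(3^{-1/2}-2\eta-2\sqrt2\,\eta\big)\sqrt h\ge\sqrt h/2.\qquad\blacksquare$$

### D. Information in the Memory

**Proposition 5.3:** $\mathbb E[\xi S\mid\mathcal G]\le\eta\sqrt h+\sqrt{4B/(\eta^2Nr)}$.

*Proof:* Condition on $\mathcal G$ throughout, and consider the simulated stream. Define three random objects.

- $X$ lists the tails of the early probes.
- $\Pi$ lists the algorithm's coins and describes the early points apart from these tails. For each early point, it gives the time, the slot or block if any, and either its content or the fact that it is a probe. It does not say which position within a slot the point occupies.
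- $\Xi$ consists of $j^*$, the whole query, and the late part of the stream.

Given $\Pi$, the string $X$ is uniform and independent of $\Xi$. The memory state $\Gamma$ at time $\tau$ is a function of $(\Pi,X)$, and $\xi$ is a function of $(\Pi,\Gamma,\Xi)$.

Whether marked or not, a lone slot appears in $\Pi$ as one probe at a uniform time in $[0,\tau]$. Hence, given $(\Pi,\Gamma)$, the slot $j^*$ is uniform among the $N'$ lone slots. Call a block *hidden* if none of its links is early. Given $(\Pi,\Gamma,j^*)$, the pairs $(v_{gu},\sigma_{gu})$ of hidden blocks remain independent and uniform.

For a lone slot $j$ whose early probe has tail $x^j$, put $\mu_{juv}=\mathbb E[x^j_{uv}\mid\Pi,\Gamma]$. Fix a value of $\Pi$ and measure information in nats. Pinsker's inequality and the independence of the bits give
$$\sum_{j,u,v}\mathbb E\mu_{juv}^2\le2\sum_{j,u,v}I(x^j_{uv};\Gamma)\le2I(X;\Gamma)\le2B.\tag{13}$$

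Let $g$ be the group of $j^*$. Write $S=S_1+S_2$, where $S_2$ sums over the hidden blocks of $g$. A block fails to be hidden with probability at most $q\tau=\eta^2$, independently of $j^*$ and the tails. So $\mathbb ES_1^2\le\eta^2h$, and $\mathbb E[\xi S_1]\le\eta\sqrt h$.

For the hidden blocks, conditional independence gives
$$\mathbb E[S_2\mid\Pi,\Gamma,\Xi]=\sum_{u\text{ hidden}}\sigma_{gu}\,\mu_{j^*,u,v_{gu}}=:T.$$
Thus $\mathbb E[\xi S_2]=\mathbb E[\xi T]\le\sqrt{\mathbb ET^2}$. Averaging over the signs $\sigma_{gu}$ removes the cross terms of $T^2$. Averaging over $j^*$ and the $v_{gu}$, and then using (13) and (12), gives
$$\mathbb ET^2\le\mathbb E\Big[\frac1{N'r}\sum_{j,u,v}\mu_{juv}^2\Big]\le\frac{2B}r\,\mathbb E\frac1{N'}\le\frac{4B}{\eta^2Nr}.\qquad\blacksquare$$

**Combining the Estimates.** The two propositions give the matching lower bound.

**Theorem 5.4:** There are absolute constants $\varepsilon_0,\delta_0,m_0>0$ with the following property. Let $m\ge m_0$, $2\le k\le m/2$, $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le\delta_0$. Suppose that a one-pass random-order algorithm, with failure probability at most $\delta$, either

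1. estimates $\lambda_k$ to within $\varepsilon$ on every dataset, or
2. returns a $k$-dimensional subspace $\hat U$ with $\sin\Theta(U,\hat U)\le1/3$ on every dataset with $\lambda_k-\lambda_{k+1}\ge\varepsilon$.

Then it uses
$$\Omega\Big(\min\Big\{m^2,\ \frac m{\varepsilon^2}\sqrt{\frac k\delta}\Big\}\Big)$$
bits. This holds already for $n=O(m^5)$ and $J=O(\log m)$.

*Proof:* Choose
$$r=\Big\lfloor\min\Big\{\frac{\eta^3}4\sqrt{\frac k\delta},\ \frac m8\Big\}\Big\rfloor,\qquad h=\Big\lfloor\min\Big\{\Big(\frac\eta{60\varepsilon}\Big)^2,\ \frac m{8r}\Big\}\Big\rfloor .$$
For suitable $\varepsilon_0,\delta_0,m_0$, these values satisfy the requirements of Section V-A and (10). Moreover, $R=rh=\Omega(\min\{m,\sqrt{k/\delta}/\varepsilon^2\})$. Propositions 5.2 and 5.3 give
$$B\ge\eta^2NR/20=\Omega(mR).$$
The dataset has a fixed length $m^5+O(m^3)$, and its nonzero entries exceed $m^{-2}$. ∎

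Theorem 3.6, applied with accuracy $\varepsilon/9$, performs both tasks. So the bounds agree up to logarithmic factors whenever $\sqrt{k/\delta}/\varepsilon^2\le m$.

## VI. Conclusion

For shuffled nonnegative data, approximating the $k$ smallest eigenvalues of the true cosine Laplacian, or their eigenspace at gap $\varepsilon$, takes $\tilde\Theta(m\sqrt{k/\delta}/\varepsilon^2)$ memory throughout the subquadratic range. The polynomial dependence on $1/\delta$ is unavoidable. Parallel repetition cannot remove it, because all copies see the same order. The excess over $\tilde O(m/\varepsilon^2)$ is caused by nearly isolated points that arrive early, and it vanishes when all degrees are moderately large.

Our results are theoretical, and we have not optimized constants or logarithms. They do not cover the Gaussian kernel with random Fourier features, whose coordinates can be negative.

## References

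[1] A. Chakrabarti, G. Cormode, and A. McGregor. Robust lower bounds for communication and stream computation. In *ACM STOC*, 2008.

[2] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford, and A. Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. In *ACM STOC*, 2017.

[3] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 1970.

[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[5] P. Indyk and D. P. Woodruff. Tight lower bounds for the distinct elements problem. In *IEEE FOCS*, 2003.

[6] S. H.-C. Jiang, R. Krauthgamer, J. Lou, and Y. Zhang. Coresets for kernel clustering. arXiv:2110.02898, 2021.

[7] Y. Jin, I. Karmarkar, C. Musco, A. Sidford, and A. V. Singh. Faster spectral density estimation and sparsification in the nuclear norm. arXiv:2406.07521, 2024.

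[8] B. Jourdan, G. Schwartzman, P. Macgregor, and H. Sun. Coreset spectral clustering. In *ICLR*, 2025.

[9] P. Kacham and D. P. Woodruff. Approximating the top eigenvector in random order streams. arXiv:2412.11963, 2024.

[10] E. Liberty. Simple and deterministic matrix sketching. In *ACM SIGKDD*, 2013.

[11] K. Liu and Q. Zhang. Statistics of similarity graphs in node-arrival streams. arXiv:2609.04505, 2026.

[12] A. Ng, M. Jordan, and Y. Weiss. On spectral clustering: Analysis and an algorithm. In *NIPS 14*, 2002.

[13] D. A. Spielman and S.-H. Teng. Spectral sparsification of graphs. *SIAM J. Comput.*, 2011.

[14] J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.*, 2011.

[15] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[16] S. Yoo, H. Huang, and S. P. Kasiviswanathan. Streaming spectral clustering. In *IEEE ICDE*, 2016.

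[17] Q. Zhang. Frequency moments beyond equality: Streaming cosine density moments. arXiv:2609.06925, 2026.
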